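# ON THE BEST ORDER OF CONSISTENCY OF DENSITY ESTIMATES UNDER PARZEN'S FOURIER CONDITION

Claude

*Autonomous unpublished manuscript*

**0. Introduction.** Suppose that nothing is known about a probability density $f$ on $\mathbb R^d$ except that its characteristic function $\varphi$ satisfies

$$\int |u|^r|\varphi(u)|\,du<\infty \tag{0.1}$$

for some $r>0$. How fast can $f(x)$ be estimated from independent observations $X_1,\dots,X_n$, and at how many points $x$?

For $d=1$, (0.1) is the hypothesis under which Parzen ([15], Section 4) evaluated the bias of kernel estimates and obtained a mean square error of order $n^{-2r/(2r+1)}$. We shall see that his exponent can be raised at most points, and we determine exactly how far.

Let $\mathcal P_r$ be the class of densities satisfying (0.1), each taken in its continuous version. An *estimate* is a sequence $T$ of Borel functions $T_n(x)=T_n(x;X_1,\dots,X_n)$. Its *order of consistency* at $x$ is

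$$\omega(T,f,x)=\liminf_{n\to\infty}\frac{\log E_f|T_n(x)-f(x)|^2}{-\log n}. \tag{0.2}$$

For $0\le s\le d$ put

$$\alpha(s)=\frac{2r+s}{2r+s+d},\qquad \beta(s)=\frac{2r}{2r+d-s},\qquad \rho(s)=\min\{\alpha(s),\beta(s)\}. \tag{0.3}$$

The function $\rho$ is continuous and strictly increasing, and $\rho(0)$ is Parzen's exponent. One has $\beta(s)<\alpha(s)$ exactly when $0<s<d-2r$. The dimension of a set will always mean its Hausdorff dimension, and $Q$ denotes $[0,1]^d$. We prove the following.

(i) There is one estimate which, for all $r$, all $f\in\mathcal P_r$ and all $s$, has order at least $\rho(s)$ outside a set of $s$-dimensional Hausdorff measure zero (Theorem 2A).

(ii) This cannot be improved. For every $r$ and every estimate there is a single $f\in\mathcal P_r$ such that, for all $s$, the order is at most $\rho(s)$ on a set of dimension at least $s$ (Corollary 3A).

(iii) Let $\mu$ be a probability measure on $Q$ of dimension $s$, in the sense defined in Section 3. The best order which can be guaranteed $\mu$-almost everywhere on $\mathcal P_r$ is $\alpha(s)$ if $s\ge d-2r$. If $0<s<d-2r$, it is $\alpha(s)$ for some such measures and $\beta(s)$ for others (Corollary 4A).

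(iv) A linear estimate, with bounded kernels and bandwidths fixed in advance, has order at most $\rho(0)$ almost everywhere on $Q$ for some $f\in\mathcal P_r$ (Theorem 5A).

(v) On sufficiently large balls of $\mathcal P_r$, the minimax risk in $L^p(Q)$ is, up to logarithmic factors, no larger than in $L^2(Q)$ if and only if $p\le 4+4r/d$. We find its exponent for every $p$ (Theorem 5B).

Thus for $d=1$ and $r=2$ the familiar exponent $4/5$ becomes $(4+s)/(5+s)$ outside a set of dimension $s$. Table 1 gives further values.

TABLE 1. *Best order almost everywhere for a measure of dimension $s$, when $r=2$*

| $d$ | $s$ | least favorable measure | most favorable measure |
|---|---|---|---|
| 1 | 0 | 4/5 | 4/5 |
| 1 | 1/2 | 9/11 | 9/11 |
| 1 | 1 | 5/6 | 5/6 |
| 10 | 0 | 2/7 | 2/7 |
| 10 | 2 | 1/3 | 3/8 |
| 10 | 10 | 7/12 | 7/12 |

The exponents at the two ends of the scale are not new. The case of a single point goes back to Parzen and to the lower bounds of Farrell [8]; for recent bounds on kernel estimates by way of characteristic functions see Hjort and Ushakov [10]. Condition (0.1) reappeared in the work of Barron [2] on neural networks, and defines what is now called a spectral Barron class. The exponent $\alpha(d)$ for integrated square error is the one given by the theory of $\ell_1$-bodies (Birgé and Massart [4]) or by metric entropy (Yang and Barron [18]; Ma, Siegel and Xu [12]).

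The $L^p$ theory of Besov and Nikol'skii classes (Donoho et al. [6]; Goldenshluger and Lepski [9]) supplies the lower bound in (v). It does not supply the upper bound, since $\mathcal P_r$ contains lacunary series and lies in no such class of smoothness greater than $r$. We know of no earlier determination of the exponents for $0<s<d$ or for $2<p<\infty$.

Our methods have two sources. The estimate minimizes a norm subject to a family of tests, as in Nemirovskii [14]. The tests are indexed by sets, as in Yatracos [19], and the sets are found by Maurey's sampling argument (see Pisier [16]). The idea of measuring the slow points by their dimension comes from multifractal analysis (Jaffard [11]; Bayart and Heurteaux [3]). The main new step is the fourth power inequality (1.7).

We do not determine the best logarithmic factors. The estimate involves exponentially many constraints and is not offered as a practical procedure. In keeping with (0.2), the lower bounds for a fixed density concern infinitely many $n$, not all $n$.

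**1. A class of test sets and an estimate of the density.** Write $\hat g(u)=\int e^{iu\cdot x}g(x)\,dx$ and

$$\|g\|_{(r)}=\int(1+|u|)^r|\hat g(u)|\,du .$$

This norm dominates the supremum norm, and a density belongs to $\mathcal P_r$ exactly when its norm is finite. The letters $C,c$ denote positive constants. They may depend on $d$, $r$, a bound $L$ for $\|f\|_{(r)}$, and other fixed parameters, but not on the sample size or the frequency. Fix a smooth function $\chi$, supported in $(-2,2)^d$, with $0\le\chi\le1$ and $\chi=1$ on $Q$.

We work on the torus $[-\pi,\pi)^d$. Integrals, convolutions, the norms $\|\cdot\|_p$ and the measure $|S|$ on the torus refer to normalized Lebesgue measure. Throughout this section $N=2^j$ with $j\ge0$. Let

$$\Phi_N=\{\pm\cos (u\cdot x),\ \pm\sin (u\cdot x):\ u\in\mathbb Z^d,\ \max_i|u_i|\le N\},$$

and let $\mathcal T_N$ be the real span of $\Phi_N$. For $e\in\mathcal T_N$, let $\|e\|_A$ be the sum of the absolute values of its cosine and sine coefficients. The unit ball of this norm is the convex hull of $\Phi_N$. We have $\|e\|_\infty\le\|e\|_A$, and translating $e$ multiplies $\|e\|_A$ by at most 2.

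Since $\|\partial_i e\|_\infty\le N\|e\|_\infty$, there is a grid $\Gamma_N$ of at most $CN^d$ points such that

$$\|e\|_\infty\le2\max_{\Gamma_N}|e|,\qquad e\in\mathcal T_N. \tag{1.1}$$

Let $\mathcal S(N,m)$ be the class of *test sets*

$$\{x:\ \phi_1(x)+\dots+\phi_m(x)>0\},\qquad \phi_1,\dots,\phi_m\in\Phi_N .$$

It has at most $\exp\{C_0m(j+1)\}$ members, where $C_0$ depends only on $d$.

LEMMA 1a. *Let $e\in\mathcal T_N$, $\|e\|_A\le a$ and $0<\lambda<a$. There are an integer $m\le C(j+1)a^2/\lambda^2$ and a set $S\in\mathcal S(N,m)$ such that*

$$\{e>\lambda\}\subset S\subset\{e>\lambda/4\}. \tag{1.2}$$

PROOF. The function $e/a$ is the mean of a probability distribution on $\Phi_N$. Let $P$ be the average of $m_0$ independent draws from this distribution. By Hoeffding's inequality and (1.1), the probability that $\|e-aP\|_\infty>\lambda/4$ is at most

$$CN^d\exp\{-m_0\lambda^2/(128a^2)\}.$$

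This is less than 1 for $m_0=\lceil C_1(j+1)a^2/\lambda^2\rceil$ with a suitable $C_1\ge4$. Fix a $P$ for which $\|e-aP\|_\infty\le\lambda/4$.

As $a/m_0\le\lambda/4$, there is an integer $l\le m_0$ with $\lambda/2\le al/m_0\le3\lambda/4$. The set $S=\{m_0P-l>0\}$ satisfies (1.2). It belongs to $\mathcal S(N,m_0+l)$ because $-1\in\Phi_N$. ∎

We define the estimate for $n$ a power of 2 with $n\ge4$, and for $x\in[0,1)^d$. For other $n\ge4$, discard observations down to the nearest power of 2. For $n<4$ let the estimate be zero. On the cube $z+[0,1)^d$, $z\in\mathbb Z^d$, apply the same rule to the observations $X_i-z$. Put

$$\ell=\log n,\qquad J=\lceil\ell^2\rceil,\qquad w=\ell^3/n .$$

Let $V_j$ be the de la Vallée Poussin kernel with Fourier coefficients $\prod_i\min\{1,(2-2|u_i|/N)_+\}$. Each of its factors is a linear combination of two Fejér kernels, so that

$$\|V_j\|_1\le3^d,\qquad |V_j(x)|\le CN^d\prod_i(1+N|x_i|)^{-2}. \tag{1.3}$$

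Let $D_0=V_0$ and $D_j=V_j-V_{j-1}$. The coefficients of $D_j$ are at most 1 in absolute value, and for $j\ge1$ they vanish when $\max_i|u_i|\le N/4$.

Regard $\psi=\chi f$ as a function on the torus, and put $\psi_j=D_j*\psi$. We have $\hat\psi=(2\pi)^{-d}\hat\chi*\varphi$ on $\mathbb R^d$, and $\hat\chi$ decreases rapidly. Hence

$$\sum_{u\in\mathbb Z^d}(1+|u|)^r|\hat\psi(u)|\le C\|f\|_{(r)} .$$

It follows that $\psi=\sum_j\psi_j$ and $\|\psi_j\|_A\le CN^{-r}$. An unbiased estimate of $\psi_j$ is

$$Y_j(x)=\frac1{(2\pi)^dn}\sum_{i=1}^n\chi(X_i)D_j(x-X_i).$$

Call $g\in\mathcal T_N$ *acceptable* if

$$\|g-Y_j\|_\infty\le(wN^d)^{1/2}+wN^d \tag{1.4}$$

and

$$\Big|\int_S(g-Y_j)\Big|\le(wm|S|)^{1/2}+wm\qquad\text{for all } m\le n,\ S\in\mathcal S(N,m). \tag{1.5}$$

The acceptable polynomials form a compact convex set containing $Y_j$. Let $\psi_j^*$ be the acceptable polynomial of least norm $\|\cdot\|_A$, ties being broken by least $\|\cdot\|_2$. Our estimate is

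$$f_n^*(x)=\sum_{j=0}^J\psi_j^*(x).$$

It depends on neither $r$ nor $L$. Write $e_j=\psi_j^*-\psi_j$.

THEOREM 1A. *Bounds for the error in each band of frequencies. Let $\|f\|_{(r)}\le L$, and let $n\ge n_0(d,r,L)$ be a power of 2. There is an event $\Omega_n$, of probability at least $1-\exp(-c\ell^3)$, on which for all $j\le J$*

$$\|e_j\|_A\le CN^{-r},\qquad \|e_j\|_\infty^2\le C\ell^3N^d/n, \tag{1.6}$$

$$\|e_j\|_4^4\le C\ell^6N^{-2r}/n. \tag{1.7}$$

*Moreover, on $[0,1)^d$,*

$$f_n^*-f=1_{\Omega_n}\sum_{j=0}^Je_j+\Delta_n,\qquad E\sup_x|\Delta_n(x)|^4\le Cn^{-4}. \tag{1.8}$$

REMARK. Bounds on individual Fourier coefficients would not yield (1.7). A Dirichlet kernel with $a\sqrt n$ coefficients equal to $n^{-1/2}$ has $\|e\|_A$ of order $a$. Yet $\|e\|_4^4$ is of order $a^3/\sqrt n$, which exceeds $a^2/n$ by the factor $a\sqrt n$. The tests (1.5) exclude errors of this kind.

PROOF. Let $\Omega_n$ be the event that $\psi_j$ is acceptable for every $j\le J$.

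The quantity $\int_SY_j$ is an average of $n$ independent copies of $(2\pi)^{-d}\chi(X)(D_j*1_S)(X)$. This variable is bounded by (1.3). Its second moment is at most $C\|D_j*1_S\|_2^2\le C|S|$. By Bernstein's inequality, $\psi_j$ violates a given one of the constraints (1.5) with probability at most $2\exp(-cm\ell^3)$.

Likewise the summands of $Y_j(x)$ have size and second moment at most $CN^d$. By Bernstein's inequality and (1.1), $\psi_j$ violates (1.4) with probability at most $CN^d\exp(-c\ell^3)$. Since $N^d\le\exp(C\ell^2)$ and $\mathcal S(N,m)$ has at most $\exp(Cm\ell^2)$ members, summing over $S$, $m$ and $j$ gives the stated probability.

Suppose that $\Omega_n$ occurs. By minimality $\|e_j\|_A\le2\|\psi_j\|_A\le a$, where $a=CN^{-r}$. The second part of (1.6) follows from (1.4) if $wN^d\le1$, and from $\|e_j\|_\infty\le a\le C$ otherwise.

Let $0<\lambda<a$, and take $S$ and $m$ from Lemma 1a applied to $e_j$. If $m\le n$, then both $\psi_j$ and $\psi_j^*$ satisfy (1.5), so that

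$$\tfrac14\lambda|S|\le\int_Se_j\le2(wm|S|)^{1/2}+2wm .$$

Since $\lambda\le C$, this gives $|S|\le Cwm/\lambda^2$. The same bound is trivial if $m>n$, for then $wm\ge1$. Applying the argument also to $-e_j$, we obtain

$$|\{|e_j|>\lambda\}|\le\frac{C\ell^5a^2}{n\lambda^4},\qquad 0<\lambda<a. \tag{1.9}$$

Multiply by $4\lambda^3$ and integrate from $a/n$ to $a$. The levels below $a/n$ contribute at most $(a/n)^4$ to $\|e_j\|_4^4$, and (1.7) follows.

Finally, on $\Omega_n$ we have $|\Delta_n|\le\sum_{j>J}\|\psi_j\|_A\le C2^{-rJ}\le C/n$. For every sample $\|\psi_j^*\|_A\le\|Y_j\|_A\le CN^d$, so that $|\Delta_n|\le\exp(C\ell^2)$ off $\Omega_n$. This proves (1.8). ∎

**2. Order of consistency outside a set of given dimension.** Let $\mathcal H^s$ denote $s$-dimensional Hausdorff measure. We use Frostman's lemma ([13], Theorem 8.8): a Borel set with $\mathcal H^s>0$ carries a nonzero finite measure $\mu$ such that

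$$\mu(B(x,t))\le t^s\qquad\text{for every ball } B(x,t). \tag{2.1}$$

For $s=0$ one takes a point mass.

Suppose that $\mu$ is carried by $Q$ and satisfies (2.1), and let $e\in\mathcal T_N$ with $N=2^j$. Then $e^4=V_{j+3}*e^4$. Every cube of side $1/N$ has mass at most $CN^{-s}$, so summing (1.3) over such cubes gives

$$\sup_y\int|V_{j+3}(x-y)|\,d\mu(x)\le CN^{d-s}.$$

Therefore

$$\int e^4\,d\mu\le CN^{d-s}\|e\|_4^4. \tag{2.2}$$

THEOREM 2A. *Attainable order of consistency. Let $r>0$, $f\in\mathcal P_r$ and $0\le s\le d$. For all $x\in\mathbb R^d$ outside a set of $\mathcal H^s$-measure zero,*

$$E|f_n^*(x)-f(x)|^2=o\big(n^{-\rho(s)}\log^8n\big). \tag{2.3}$$

*In particular the order of $f^*$ is at least $2r/(2r+d)$ everywhere, and at least $(2r+d)/(2r+2d)$ almost everywhere.*

PROOF. It is enough to consider $x\in[0,1)^d$ and $n$ a power of 2. Let $\mu$ be carried by this cube and satisfy (2.1). By (1.6), (1.7) and (2.2), on $\Omega_n$

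$$\int e_j^4\,d\mu\le C\ell^6\min\Big\{\frac{N^{d-s-2r}}n,\ \frac{N^{2d}}{n^2},\ N^{-4r}\Big\}. \tag{2.4}$$

If $s\ge d-2r$, define $R$ by $R^{2r+s+d}=n$. Use the second term for $N\le R$ and the first for $N>R$. The minimum is then at most $R^{-4r-2s}=n^{-2\alpha(s)}$.

If $s<d-2r$, define $R$ by $R^{2r+d-s}=n$. Use the first term for $N\le R$ and the third for $N>R$. The minimum is then at most $R^{-4r}=n^{-2\beta(s)}$.

In each case the bound equals $n^{-2\rho(s)}$. By (1.8) and Minkowski's inequality,

$$\int E|f_n^*(x)-f(x)|^4\,d\mu(x)\le C\ell^{14}n^{-2\rho(s)}.$$

Consequently the series

$$\sum_{n=4,8,16,\dots}\frac{n^{2\rho(s)}}{\log^{16}n}\,E|f_n^*(x)-f(x)|^4$$

converges $\mu$-almost everywhere. The set on which it diverges is a Borel set which does not depend on $\mu$. By Frostman's lemma it has $\mathcal H^s$-measure zero. Wherever the series converges, (2.3) follows from the Schwarz inequality. ∎

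**3. Lower bounds for arbitrary estimates.** To obtain a lower bound for one fixed density we superpose random perturbations at infinitely many scales. This device is used, for example, by Antos, Györfi and Kohler [1]. In this section $\|\cdot\|_2$ refers to Lebesgue measure on $\mathbb R^d$.

Consider a countable family $\{g_i\}$ of smooth real functions supported in $[-2,2]^d$. Call it *summable* if it can be divided into finite groups $I_1,I_2,\dots$ with

$$\sum_k\ \max_{0\le t_i\le1}\Big\|\sum_{i\in I_k}t_ig_i\Big\|_{(r)}<\infty. \tag{3.1}$$

Let $f_0$ be the standard normal density and $v=(5,0,\dots,0)$. For $0\le t_i\le1$ put

$$G_t=\sum_it_ig_i,\qquad f_t(x)=f_0(x)+\epsilon\{G_t(x)-G_t(x-v)\}, \tag{3.2}$$

the sum being taken group by group. The perturbation has integral zero, is supported in $Q'=[-7,7]^d$, and equals $\epsilon G_t$ on $Q$. Choose $\epsilon>0$ small, depending only on $d$ and a bound for (3.1). Then every $f_t$ belongs to $\mathcal P_r$ and satisfies $f_t\ge f_0/2$. We can also make $\|f_t-f_0\|_{(r)}$ as small as we please. When the $t_i$ are independent and uniform on $[0,1]$, we call $f_t$ the *random density* of the family.

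Suppose that $t$ and $t'$ differ only in the coordinate $i$, and that $n\|g_i\|_2^2\le1$. For small $\epsilon$ we have $\int(\sqrt{f_t}-\sqrt{f_{t'}})^2\le1/n$. The two joint densities $p,p'$ of the sample then satisfy

$$\int\min(p,p')\ge\tfrac12\Big(\int\sqrt{pp'}\Big)^2\ge\tfrac12\Big(1-\frac1{2n}\Big)^{2n}\ge\tfrac18 .$$

The triangle inequality now gives Le Cam's two-point bound

$$E_t\|T_n-f_t\|+E_{t'}\|T_n-f_{t'}\|\ge\tfrac18\epsilon\,|t_i-t_i'|\,\|g_i\|. \tag{3.3}$$

Here $\|\cdot\|$ may be the absolute value at a given point of $Q$, or the norm of $L^p(Q)$.

Say that the family has *index at most* $\gamma$ at $x$ if, for every $\eta>0$, it has members with arbitrarily small positive $\|g_i\|_2$ such that

$$|g_i(x)|\ge\|g_i\|_2^{\gamma+\eta}.$$

Countably many summable families can be united into one, after each is multiplied by a small positive constant. The index of the union at $x$ is at most the infimum of their indices.

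LEMMA 3a. *If a summable family has index at most $\gamma>0$ at $x\in Q$, then for every estimate $T$ its random density satisfies $\omega(T,f_t,x)\le\gamma$ with probability one.*

PROOF. Fix $\eta>0$. Take a sequence of members $g_i$ as in the definition, with $\|g_i\|_2\to0$, and put $n=\lfloor\|g_i\|_2^{-2}\rfloor$. Then $g_i(x)^2\ge(2n)^{-\gamma-\eta}$. Let $A_i$ be the set of $t$ for which

$$E_t|T_n(x)-f_t(x)|^2\le n^{-\gamma-2\eta}.$$

If two points of $A_i$ differ only in the coordinate $i$, then $|t_i-t_i'|\le Cn^{-\eta/2}$ by (3.3). Hence the probability of $A_i$ tends to zero along the sequence.

If $\omega(T,f_t,x)>\gamma+2\eta$, then $t$ belongs to all but finitely many of these sets. By Fatou's lemma this has probability zero. Now let $\eta\to0$. ∎

There are two ways of hiding a perturbation near a set. The first uses bumps with independent heights, and works for every set.

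THEOREM 3A. *A bound for every set. Let $r>0$, $0\le s\le d$, and let $F\subset Q$ have dimension at most $s$. There is a random density in $\mathcal P_r$ such that, for every estimate $T$ and every $x\in F$, one has $\omega(T,f_t,x)\le\alpha(s)$ with probability one.*

PROOF. Let $Z\subset\mathbb Z^d$ have $M$ elements, and let $G(y)=\sum_{z\in Z}t_z\chi(y-z)$ with $0\le t_z\le1$. The translates of $\chi$ have bounded overlap. Hence the Sobolev norm of $G$ of any fixed integer order is at most $C\sqrt M$. Taking this order greater than $r+d/2$ and using the Schwarz inequality, we get $\|G\|_{(r)}\le C\sqrt M$. Thus for $N\ge1$

$$\Big\|\sum_{z\in Z}t_z\chi(N\,\cdot-z)\Big\|_{(r)}\le CN^r\sqrt M. \tag{3.4}$$

Let $s'>s$. For each $k\ge1$, cover $F$ by closed dyadic subcubes of $Q$ whose sides, raised to the power $s'$, have sum at most $2^{-k}$. Unite these covers. Every point of $F$ lies in arbitrarily small cubes of the resulting collection, and at most $2^{js'}$ of its cubes have side $2^{-j}$.

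To the cube $2^{-j}(z+Q)$ attach the function

$$g(x)=j^{-2}2^{-j(r+s'/2)}\chi(2^jx-z).$$

Grouping by $j$ and using (3.4), we see that this family is summable. For $x$ in the cube,

$$g(x)^2=j^{-4}2^{-j(2r+s')},\qquad \|g\|_2^2=Cj^{-4}2^{-j(2r+s'+d)} .$$

So the index is at most $(2r+s')/(2r+s'+d)$ at every point of $F$. Unite the families belonging to a sequence $s'\downarrow s$, and apply Lemma 3a. ∎

The second way uses bumps with a common height, placed on a lattice. Such a perturbation is easier to detect, but the factor $\sqrt M$ in (3.4) disappears.

We say that a probability measure *has dimension* $s$ if it is carried by a Borel set of dimension $s$ and vanishes on all Borel sets of smaller dimension. The set in the next theorem is of a kind studied by Eggleston [7].

THEOREM 3B. *A bound for sets close to lattices. Let $r>0$ and $0<s<d$. There are a compact set $F_s\subset Q$ of dimension $s$, a probability measure $\mu_s$ of dimension $s$ on $F_s$, and a random density in $\mathcal P_r$ with the following property. For every estimate $T$ and every $x\in F_s$, one has $\omega(T,f_t,x)\le\rho(s)$ with probability one.*

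PROOF. Let $j_k=k!$ and $l_k=\lceil sj_k/d\rceil$. Call a binary place $i$ *frozen* if $l_k<i\le j_k$ for some $k$. Let $F_s$ consist of the points of $Q$ each of whose coordinates has a binary expansion with zeros in all frozen places. Let $\mu_s$ make the remaining digits independent and fair.

The proportion of frozen places among the first $i$ rises along frozen runs and falls between them. At $i=j_k$ it is at most $(j_k-l_k+j_{k-1})/j_k$, which tends to $1-s/d$. Hence $\mu_s(B(x,t))\le C_\eta t^{s-\eta}$ for $0<\eta<s$, and $\mu_s$ vanishes on sets of dimension less than $s$. On the other hand $F_s$ is covered by $2^{dl_k}$ cubes of side $2^{-j_k}$. So both $F_s$ and $\mu_s$ have dimension $s$.

With $N=2^{j_k}$ and $q=2^{l_k}\le N$, put

$$P_k(x)=\sum_{z\in\mathbb Z^d}\chi\big(N(x-z/q)\big),\qquad g_k=k^{-2}N^{-r}\chi P_k .$$

The periodic function $P_k$ has the expansion

$$P_k(x)=(q/N)^d\sum_{u\in\mathbb Z^d}\hat\chi(2\pi qu/N)\,e^{-2\pi iq\,u\cdot x}.$$

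Since $\hat\chi$ decreases rapidly and $q/N\le1$,

$$\|\chi P_k\|_{(r)}\le\|\chi\|_{(r)}\,(q/N)^d\sum_u(1+2\pi q|u|)^r|\hat\chi(2\pi qu/N)|\le CN^r .$$

Thus $\{g_k\}$ is summable.

Every $x\in F_s$ lies in one of the cubes $z/q+N^{-1}Q$, so that $g_k(x)\ge k^{-2}N^{-r}$. By bounded overlap,

$$\|g_k\|_2^2\le CN^{-2r}(q/N)^d\le CN^{-(2r+d-s)} .$$

The index on $F_s$ is therefore at most $\beta(s)$. Unite this family with the one constructed in Theorem 3A for $F=F_s$, and apply Lemma 3a. ∎

COROLLARY 3A. *Exact dimension of the set of slow points. For every $r>0$ and every estimate $T$ there is an $f\in\mathcal P_r$ such that, for all $0\le s\le d$, the set*

$$\{x\in Q:\ \omega(T,f,x)\le\rho(s)\} \tag{3.5}$$

*is nonempty and has dimension at least $s$. For $s=d$ it contains almost every point of $Q$. When $T=f^*$, its dimension is exactly $s$ for all $s$.*

PROOF. Unite the families of Theorem 3B for all rational $s\in(0,d)$ with those of Theorem 3A for $F=\{0\}$, $s=0$ and for $F=Q$, $s=d$. Let $\mu_0$ be the point mass at 0, and $\mu_d$ Lebesgue measure on $Q$.

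The function $\omega(T,f_t,x)$ is jointly measurable in $(t,x)$. By Lemma 3a and Fubini's theorem, for almost every $t$ the set (3.5), with $f=f_t$, has full $\mu_s$-measure for every rational $s\in[0,d]$. Fix such a $t$. The sets (3.5) increase with $s$, so the lower bound on their dimension extends to all $s$.

If $T=f^*$ and $s<s'\le d$, then $\rho(s)<\rho(s')$, and (3.5) has $\mathcal H^{s'}$-measure zero by Theorem 2A. ∎

**4. Sets of equal dimension and unequal difficulty.** When $0<s<d-2r$, the bound of Theorem 3B is strictly below that of Theorem 3A. We now show that the lattice structure is responsible: on a suitable random set the estimate $f^*$ attains the order $\alpha(s)$. Inequality (4.3) below is a one-sided restricted isometry bound. Maurey's argument was used to prove bounds of this kind by Rudelson and Vershynin [17] and Bourgain [5].

THEOREM 4A. *Order of consistency on a random set. Let $0<s<d$. There is a probability measure $\mu$ on $Q$, of dimension $s$, such that for every $r>0$ and every $f\in\mathcal P_r$ one has $\omega(f^*,f,x)\ge\alpha(s)$ for $\mu$-almost every $x$.*

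PROOF. Let $b_0=4$. Choose $b_k$, and with it $M_k=\lceil b_k^s\rceil$, successively so that

$$b_k\ge2b_{k-1},\qquad b_k^{d-s}\ge b_{k-1}^d,\qquad b_k\ge(M_1\cdots M_{k-1})^k .$$

Let $\sigma_k$ be the uniform distribution on $[0,1/b_{k-1}]^d$. Let $\nu_k$ be the empirical distribution of $M_k$ independent draws from $\sigma_k$, and let $p_k$ be the Lebesgue density of $\nu_k*\sigma_{k+1}$. We claim that the draws can be fixed so that

$$\int p_k^2\,dx\le4b_k^{d-s} \tag{4.1}$$

and, for all $j\ge0$, $m\ge1$ and $S\in\mathcal S(2^j,m)$,

$$\nu_k(S)\le2\sigma_k(S)+(C_0+3)m(j+1)/M_k. \tag{4.2}$$

The mean of the left side of (4.1) is at most $b_k^d/M_k+b_{k-1}^d\le2b_k^{d-s}$. So (4.1) holds with probability at least $\frac12$. By Chernoff's bound, a binomial variable exceeds twice its mean by $y$ with probability at most $e^{-y}$. So (4.2) fails with probability at most $\sum_{m,j}e^{-3m(j+1)}<\frac12$. This proves the claim.

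Put $\mu=\nu_1*\nu_2*\cdots$. Its support lies in $[0,\frac12]^d$. For each $k$ the support is covered by $M_1\cdots M_k\le2b_k^{s+1/k}$ cubes of side $2/b_k$, so it has dimension at most $s$.

Let $e\in\mathcal T_N$, where $N=2^j$, and let $a=\|e\|_A$. By Lemma 1a and (4.2), for $0<\lambda<a$,

$$\nu_k\{|e|>\lambda\}\le2\sigma_k\{|e|>\lambda/4\}+\frac{C(j+1)^2a^2}{\lambda^2M_k}.$$

Multiply by $2\lambda$ and integrate from $a/M_k$ to $a$. The lower levels contribute at most $(a/M_k)^2$, and we find

$$\int e^2\,d\nu_k\le32\int e^2\,d\sigma_k+C(j+1)^2\|e\|_A^2\,\frac{\log(3M_k)}{M_k}. \tag{4.3}$$

Given $R\ge b_1$, choose $k$ with $b_k\le R<b_{k+1}$. Apply (4.3), with $k+1$ in place of $k$, to every translate of $e$, and average over the other convolution factors of $\mu$. The first term on the right becomes an average of integrals $32\int e^2(x+y)p_k(x)\,dx$. By (4.1) and the Schwarz inequality, each of these is at most $CR^{(d-s)/2}\|e\|_4^2$. In the second term $M_{k+1}\ge R^s$, and $M^{-1}\log(3M)$ decreases for $M\ge1$. Hence

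$$\int e^2\,d\mu\le CR^{(d-s)/2}\|e\|_4^2+C(j+1)^2R^{-s}\log(3R)\,\|e\|_A^2. \tag{4.4}$$

Now let $n$ be a large power of 2, define $R$ by $R^{2r+s+d}=n$, and suppose that $\Omega_n$ occurs. For $N\le R$, (1.6) gives

$$\int e_j^2\,d\mu\le C\ell^3R^d/n=C\ell^3n^{-\alpha(s)}.$$

For $N>R$, (4.4) and Theorem 1A give

$$\int e_j^2\,d\mu\le C\ell^3R^{(d-s)/2-r}n^{-1/2}+C\ell^5R^{-s-2r}\le C\ell^5n^{-\alpha(s)} .$$

By (1.8) it follows that $\int E|f_n^*-f|^2\,d\mu\le C\ell^9n^{-\alpha(s)}$. Multiplying by $n^{\alpha(s)}\ell^{-11}$ and summing over powers of 2, we conclude that the order is at least $\alpha(s)$ $\mu$-almost everywhere.

It remains to show that $\mu(F)=0$ for every Borel set $F\subset Q$ of dimension less than $s$. By Theorem 3A and Fubini's theorem, there is an $f\in\mathcal P_r$ for which $f^*$ has order less than $\alpha(s)$ at $\mu$-almost every point of $F$. By what has just been proved, this forces $\mu(F)=0$. ∎

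For a probability measure $\mu$ on $Q$, let $\omega_r(\mu)$ be the supremum of the numbers $\gamma$ such that some estimate has order at least $\gamma$, $\mu$-almost everywhere, for every $f\in\mathcal P_r$.

COROLLARY 4A. *If $\mu$ has dimension $s$, then*

$$\rho(s)\le\omega_r(\mu)\le\alpha(s).$$

*For $0<s<d$, each bound is attained by some measure of dimension $s$. Thus the dimension determines $\omega_r(\mu)$ if and only if $s=0$ or $s\ge d-2r$.*

PROOF. For $s'<s$ the exceptional set of Theorem 2A has dimension at most $s'$, and so is $\mu$-null. Letting $s'\uparrow s$ gives the lower bound. For $s=0$ that theorem applies directly. The upper bound follows from Theorem 3A and Fubini's theorem. The measures of Theorems 3B and 4A attain the two bounds. ∎

**5. Limits for linear estimates and for integrated error.** Call an estimate *linear* if

$$T_n(x)=\frac1n\sum_{i=1}^nK_n(x,X_i), \tag{5.1}$$

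where the $K_n$ are given Borel functions, bounded in the second variable for each $n$ and $x$. This includes Parzen's estimates with any weighting functions and bandwidths fixed in advance, even if they vary with $n$ and $x$.

THEOREM 5A. *Linear estimates gain nothing. For every $r>0$ and every linear estimate $T$, there is an $f\in\mathcal P_r$ such that $\omega(T,f,x)\le2r/(2r+d)$ for almost every $x\in Q$.*

PROOF. For $j\ge1$ and $N=2^j$, let $U_j$ be uniform on the ball $|u|\le N$ and $\Theta_j$ uniform on $[0,2\pi]$. Take these variables independent of each other and of $t$. Put

$$g_j(x)=j^{-2}N^{-r}\chi(x)\cos(U_j\cdot x+\Theta_j).$$

Then $\|g_j\|_{(r)}\le Cj^{-2}$, so (3.2) defines a random density $f$ with a nonrandom $\epsilon$. By Fubini's theorem it suffices to prove that the bound holds with probability one at each fixed $x\in Q$.

Let $n=\lceil N^{2r+d}\rceil$. Let $H_j$ be $K_n(x,\cdot)$ minus its average over $Q'$, and put $W_j=\int_{Q'}H_j^2\,dy$. Since $f\ge c$ on $Q'$, the variance of $T_n(x)$ is at least $cW_j/n$. This proves the bound unless $W_j/N^d\to0$, which we now assume.

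The bias of $T_n(x)$ is an affine function of $t_j$ with slope $\epsilon j^{-2}N^{-r}\xi_j$, where

$$\xi_j=\int\{H_j(y)-H_j(y+v)\}\chi(y)\cos(U_j\cdot y+\Theta_j)\,dy-\cos(U_j\cdot x+\Theta_j).$$

By Plancherel's theorem the integral has mean square at most $CW_j/N^d$, which tends to zero. The last term has a continuous distribution which does not depend on $j$. Hence, for each $\eta>0$, the probability that $|\xi_j|\le N^{-\eta}$ tends to zero.

Condition on all the variables except $t_j$. If $|\xi_j|>N^{-\eta}$, the bias is at most $N^{-r-2\eta}$ in absolute value with conditional probability at most $Cj^2N^{-\eta}$. By Fatou's lemma, with probability one the absolute bias exceeds $N^{-r-2\eta}$ for infinitely many $j$. Thus the order is at most $(2r+4\eta)/(2r+d)$, and we let $\eta\to0$. ∎

We turn to integrated error. For $1\le p\le\infty$ put

$$\kappa(p)=\min\Big\{\frac{2r+d}{4r+4d},\ \frac{r+d/p}{2r+d}\Big\},\qquad p_0=4+\frac{4r}d. \tag{5.2}$$

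The two terms agree at $p=p_0$. Thus $\kappa$ is constant for $p\le p_0$, and is an affine function of $1/p$ for $p\ge p_0$.

THEOREM 5B. *Minimax error in $L^p$. Let $r>0$, $1\le p\le\infty$ and $L>\|f_0\|_{(r)}$, where $f_0$ is the standard normal density. With suprema taken over the densities satisfying $\|f\|_{(r)}\le L$, for all large $n$*

$$cn^{-\kappa(p)}\le\inf_{T_n}\sup_fE\|T_n-f\|_{L^p(Q)}\le\sup_fE\|f_n^*-f\|_{L^p(Q)}\le Cn^{-\kappa(p)}\log^{7/2}n. \tag{5.3}$$

PROOF. For the upper bound we may take $n$ to be a power of 2. On $\Omega_n$, (1.6) and (1.7) give

$$\|e_j\|_{p_0}^{p_0}\le\|e_j\|_\infty^{4r/d}\|e_j\|_4^4\le C\Big(\frac{\ell^3N^d}n\Big)^{2r/d}\frac{\ell^6N^{-2r}}n=C\big(\ell^{3/2}n^{-\kappa(p_0)}\big)^{p_0},$$

and

$$\|e_j\|_\infty\le C\ell^{3/2}\min\{N^{-r},(N^d/n)^{1/2}\}\le C\ell^{3/2}n^{-\kappa(\infty)} .$$

By Hölder's inequality, $\|e_j\|_p\le C\ell^{3/2}n^{-\kappa(p)}$ for all $p$. Summing over $j\le J$ and using (1.8) proves the upper bound.

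The lower bound uses the customary dense and sparse perturbations, as in [6]. First let $N$ be the least integer with $N^{2r+2d}\ge n$, and take the finite family

$$g_z(x)=N^{-r-d/2}\chi(Nx-z),\qquad z\in\{0,\dots,N-1\}^d .$$

Multiply it by a fixed constant so that $n\|g_z\|_2^2\le1$. By (3.4), $\epsilon$ can be chosen independently of $n$ so that $\|f_t\|_{(r)}\le L$ for all $t$.

Let the $t_z$ be independent and equal to 0 or 1 with equal probabilities. At $x\in Q$, apply (3.3) to a coordinate $z$ with $x\in N^{-1}(z+Q)$. It shows that the average over $t$ of $E_t|T_n(x)-f_t(x)|$ is at least $cN^{-r-d/2}$. Integrating over $Q$, we find that the maximum risk in $L^1(Q)$, and hence in $L^p(Q)$, is at least $cn^{-(2r+d)/(4r+4d)}$.

Next let $N^{2r+d}=n$, and take the single function $g(x)=cN^{-r}\chi(Nx)$, with $c$ so small that $n\|g\|_2^2\le1$. Its norm $\|g\|_{(r)}$ is bounded, while $\|g\|_{L^p(Q)}\ge cN^{-r-d/p}$. By (3.3) the maximum risk is at least $cn^{-(r+d/p)/(2r+d)}$. The two bounds together give the left side of (5.3). ∎

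REMARK. One always has $\kappa(p)>1/\max(p,4)$, and $\kappa(p)$ tends to this value as $d\to\infty$ with $r$ fixed. So the exponent $1/4$, which is free of the dimension and familiar in $L^2$ from the work of Barron [2], remains valid in every dimension for $p\le4$, and for no larger $p$.
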